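# How Much Precision Does a Rate Bound Buy? General Approximate Alternating Simulation for Linear Abstractions and the Dubins Car

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general approximate alternating simulation (gAAS) relation may restrict the rate of the abstract input, whereas a classical relation must refine every input. This paper asks how much precision that restriction can gain. For linear abstractions that start at rest and have compact convex input sets and bounded output speed, the gain is at most inversely proportional to the rate bound. For the Dubins car it need not vanish. A forward-moving car with the same turning radius, no lower top speed and any finite steering rate has gAAS precision zero, yet its classical precision is at least one turning radius. This bound is approached as the top speed grows. For abstract radius $1$ and large steering rate $\rho$, the classical precision jumps from $O(1/\rho)$ to at least $1-o(1)$ as the concrete radius crosses $1-\frac1{6\rho^2}+O(\rho^{-4})$.

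## 1. Introduction

In hierarchical control, a controller is designed for a simple abstract system and then refined to the concrete system by an interface. Approximate alternating simulation (AAS) relations bound the resulting output error for every abstract input (Girard and Pappas, 2009; Tabuada, 2009). Such bounds have been obtained from Hamilton–Jacobi reachability (Herbert et al., 2017) and, for nonlinear systems, from invariance equations (Niu et al., 2026).

The gAAS relation of Zhong et al. (2024) includes the abstract input in the relation. Huang et al. (2026) extended it to continuous time and constructed such relations for linear systems under a bound on the rate of the abstract input. They showed that every AAS relation yields a gAAS relation, and gave a double-integrator example in which the converse fails. This leaves open how far apart the two notions can be. One expects a generous rate bound to gain little, since an arbitrary input can be smoothed over a short window before it is refined.

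This paper shows that the expectation is right for linear abstractions and wrong for the Dubins car (Dubins, 1957). The contributions are as follows.

(i) For linear abstractions under the assumptions of Theorem 3.1, a rate bound $\hat\rho$ gains at most a constant over $\hat\rho$, whatever the concrete system. The example of Huang et al. attains the constant.

(ii) For a forward-moving car with fast steering, we identify a single length that obstructs refinement. If this length exceeds that of the abstraction by any amount, every causal interface suffers an error of nearly one turning radius (Theorem 4.4).

(iii) For unrestricted Dubins inputs, an explicit interface shows that this threshold is sharp up to fourth order in the inverse steering rate (Theorem 4.5 and Corollary 4.7).

The length in (ii) is the radius of the continuous-curvature turning circle, which Fraichard and Scheuer (2004) use for offline path planning. Following the centres of turning circles is standard in games of two cars. The classical results there concern capture or surveillance between cars that steer instantaneously (Cockayne, 1967; Merz, 1972; Greenfeld, 1987). Xue and Yong (2026) give a sufficient enlargement of the reference radius for tracking a given path under disturbances. Our interface is a moving average, a familiar smoothing device (Biagiotti and Melchiorri, 2012). To our knowledge, the lower bound and the threshold are new.

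Section 2 formulates the problem. Sections 3 and 4 treat linear abstractions and cars. Section 5 gives a numerical case, and Section 6 concludes.

## 2. Preliminary and problem formulation

### 2.1 Notations

The plane is identified with $\mathbb C$, with inner product $z\cdot w=\operatorname{Re}(\bar zw)$. A dot denotes a time derivative and a prime an arc-length derivative. For $\tau>0$, the moving average of a signal $f$ is
$$\tilde f(t)=\frac1{2\tau}\int_{t-2\tau}^{t}f(\xi)\,d\xi .$$
If $f$ is $\Lambda$-Lipschitz, then $\|\tilde f-f\|\le\Lambda\tau$.

### 2.2 Preliminary

Let $\Sigma$ and $\hat\Sigma$ be deterministic, time-invariant control systems with state sets $X,\hat X$, initial sets $X_0,\hat X_0$, and a common Euclidean output space. The abstract input set $\hat U$ contains $0$.

**Definition 2.1.** A set $\mathcal R\subseteq\hat X\times X$ is an *$\varepsilon$-AAS relation* if:

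1. every $\hat x_0\in\hat X_0$ is related to some $x_0\in X_0$;
2. related states have outputs at distance at most $\varepsilon$;
3. from every related pair and for every measurable abstract input, some admissible concrete input keeps the pair in $\mathcal R$ forever.

A gAAS relation (Huang et al., 2026, Definition 3.1) consists of triples $(x,\hat x,\hat u)$ and requires the third condition only for *some* abstract input. To compare precisions, one must specify which inputs are refined.

**Definition 2.2.** An $\varepsilon$-gAAS relation $\mathcal R\subseteq X\times\hat X\times\hat U$ is *$\hat\rho$-complete* if:

1. for every $\hat x_0\in\hat X_0$ there is $x_0\in X_0$ with $(x_0,\hat x_0,0)\in\mathcal R$;
2. from every $(x,\hat x,\hat u_0)\in\mathcal R$ and for every $\hat\rho$-Lipschitz abstract input starting at $\hat u_0$, some admissible concrete input keeps the triple in $\mathcal R$ forever.

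This is the kind of guarantee that Huang et al. obtain for continuous inputs in their case study. Let $\varepsilon_{\hat\rho}$ be the infimal precision of a $\hat\rho$-complete relation, and $\varepsilon_\infty$ that of an AAS relation. Clearly $\varepsilon_{\hat\rho}\le\varepsilon_\infty$.

Suppose a causal interface, with or without memory, keeps the output error below $\varepsilon$ for one of these input classes. Then the pairs or triples it reaches form a relation of the corresponding kind, because inputs can be concatenated. Lower bounds on $\varepsilon_{\hat\rho}$ and $\varepsilon_\infty$ therefore apply to all causal interfaces.

### 2.3 Motivation and problem formulation

**Example 1.** Following Huang et al., take $\ddot y=u$ with $|u|\le b$, and $\dot{\hat y}=\hat u$ with $|\hat u|\le V$, with all initial states allowed. The relation $y=\hat y$, $\dot y=\hat u$ gives $\varepsilon_b=0$.

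A standard argument gives $\varepsilon_\infty\ge V^2/b$. Under $\hat u\equiv V$, a bounded error forces $\dot y\ge V-\nu$ at some time, for any $\nu>0$. Switching to $\hat u=-V$ at that time increases $y-\hat y$ by at least $(2V-\nu)^2/(2b)$. This increase cannot exceed $2\varepsilon$.

Here the gap $\varepsilon_\infty-\varepsilon_b$ is of order $1/b$, as the next section confirms. We study the following question.

**Problem.** For a given abstraction, how large can $\varepsilon_\infty-\varepsilon_{\hat\rho}$ be over all concrete systems? Does it vanish as $\hat\rho\to\infty$?

## 3. The gap for linear abstractions

**Theorem 3.1.** Let $\hat\Sigma$ be $\dot{\hat x}=\hat A\hat x+\hat B\hat u$, $\hat y=\hat C\hat x$, without state constraints. Assume that $\hat U$ is compact and convex with diameter $\Delta>0$, that $\hat A\hat x_0=0$ on $\hat X_0$, and that all outputs from $\hat X_0$ are $\Lambda$-Lipschitz. Then, for every concrete system,
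$$\varepsilon_\infty\le\varepsilon_{\hat\rho}+\frac{\Lambda\Delta}{2\hat\rho}.$$
Equality holds in Example 1 with $\hat\rho=b$.

**Proof.** Let $\mathcal R$ be $\hat\rho$-complete with precision $\varepsilon$, and set $2\tau=\Delta/\hat\rho$. Extend each abstract trajectory to negative times by $\hat x=\hat x_0$, $\hat u=0$. By linearity and convexity, its moving average $(x_a,u_a)$ is an abstract trajectory starting at $(\hat x_0,0)$. The input $u_a$ is $\hat\rho$-Lipschitz, and $\|\hat Cx_a-\hat y\|\le\Lambda\tau$.

Relate $\hat x(t)$ to every $x$ with $(x,x_a(t),u_a(t))\in\mathcal R$, over all abstract trajectories and times. Any continuation of $\hat u$ gives a $\hat\rho$-Lipschitz continuation of $u_a$, so this is an $(\varepsilon+\Lambda\tau)$-AAS relation. In Example 1, $\Lambda\Delta/(2b)=V^2/b$. ∎

## 4. Hierarchical control of a car through the Dubins abstraction

The abstraction is the Dubins car
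$$\hat\Sigma:\quad \dot{\hat z}=e^{i\hat\theta},\qquad \dot{\hat\theta}=\hat u,\qquad |\hat u|\le1/\hat R .$$
The concrete car has inputs $(v,\sigma)$:
$$\Sigma:\quad \dot z=ve^{i\theta},\qquad \dot\theta=v\kappa,\qquad \dot\kappa=v\sigma,$$
$$|\kappa|\le K:=1/R,\qquad |\sigma|\le\rho,\qquad 0\le v\le v_{\max}.$$
Thus $\rho<\infty$ bounds the steering rate per unit length. The outputs are $\hat z$ and $z$, and all initial states are allowed.

### 4.1 Turning circles

Steering from straight ahead to full lock takes length $L=1/(\rho R)$. Put $\lambda=L/R$ and
$$\Gamma(a)=\int_0^ae^{i\rho\xi^2/2}d\xi,\qquad \Omega=\Gamma(L)+iRe^{i\rho L^2/2},\qquad r_*(R,\rho)=|\Omega| .$$
The clothoid $\Gamma$ on $[-L,L]$ joins a right circle of radius $R$ centred at $-\Omega$ to a left one centred at $\Omega$. The number $r_*$ is the radius of Fraichard and Scheuer (2004). We set $r_*(R,\infty)=R$.

Since $\Omega/R=i+\lambda\int_0^1(1-\xi)e^{i\lambda\xi^2/2}d\xi$, we have
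$$r_*=R\left(1+\lambda^2/6+O(\lambda^4)\right).\tag{4.1}$$
The ratio $r_*/R$ is analytic near $\lambda=0$, so it is strictly increasing for small $\lambda\ge0$.

We attach the following points to a state of the car. The index $+$ means left and $-$ means right.

- $O_\pm=z\pm iRe^{i\theta}$ are the centres of the two tangent circles of radius $R$.
- $F_\pm$ is the centre of the circle reached by steering to that lock at full rate.
- $B_\pm$ is the centre of the circle from which the state is reached by leaving that lock at full rate.

The points $B_+$ and $F_-$ belong to one full clothoid through the state. Hence
$$F_-=B_++2r_*m,\qquad |m|=1.\tag{4.2}$$
Set $T=im$ and $a=\kappa/\rho$. Along every admissible path, $|a|\le L$ and $|a'|\le1$.

**Lemma 4.1.** Let $1/2\le R\le1$ and let $L$ be small. Along every admissible path the following hold, together with their mirror images.

(a) Both $|F_+-O_+|$ and $|B_+-O_+|$ are at most $R(K-\kappa)^2/(2\rho)\le2L$. Consequently $T=e^{i\theta}+O(L)$.

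(b) The centres move almost along the heading:
$$F_+'=(1-a')(K-\kappa)\left(Re^{i\theta}+O(L)\right),$$
$$B_+'=(1+a')(K-\kappa)\left(Re^{i\theta}+O(L)\right).$$

(c) $B_+'\cdot m=F_-'\cdot m\ge0$.

**Proof.** Integrating $O_+'=(1-R\kappa)e^{i\theta}$ along the defining clothoids gives (a).

Let $g(\zeta)=z+e^{i(\theta-\rho a^2/2)}(\zeta-\Gamma(a))$, so that $F_+=g(\Omega)$ and $B_-=g(-\Omega)$. Differentiation gives
$$g(\zeta)'=(1-a')e^{i(\theta-\rho a^2/2)}Y(a,\zeta),\qquad Y(a,\zeta)=e^{i\rho a^2/2}+i\rho a\,(\zeta-\Gamma(a)).$$
Here $\partial_aY=i\rho(\zeta-\Gamma(a))$ and $Y(L,\Omega)=Y(-L,-\Omega)=0$. Since $\Omega=iR+O(L)$, integration yields $Y(a,\pm\Omega)=(K\mp\kappa)(R+O(L))$. This and its mirror image prove (b).

The function $H(a)=Y(a,\pm\Omega)\cdot\Omega$ does not depend on the sign, and it vanishes at $a=\pm L$. Its second derivative is $-\rho\,(ie^{i\rho a^2/2})\cdot\Omega<0$. Hence $H\ge0$, which is the mirror image of (c). ∎

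The next lemma passes from $F_+$ to $B_+$ with no loss. An additive error would not suffice, because the gain per turn in the main proof can be arbitrarily small.

**Lemma 4.2.** In the setting of Lemma 4.1, let $c$ be a point with $|c-F_+(0)|\ge1$. Suppose that $c-F_+(0)$ makes an angle of at most $50^\circ$ with the initial heading. Then $|B_+(8L)-c|\le|F_+(0)-c|$.

**Proof.** Let $\mu$ be the minimum of $K-\kappa$ on $[0,8L]$, attained at $s_*$. All relevant positions and directions change by $O(L)$ on this interval. By Lemma 4.1(b), the distances from $F_+$ and $B_+$ to $c$ decrease at rates at least $\frac R2\mu(1-a')$ and $\frac R2\mu(1+a')$, respectively.

Follow $F_+$ up to $s_*$ and $B_+$ afterwards. The total decrease is at least $\frac R2\mu(8L-4L)=2R\mu L$. By Lemma 4.1(a), the change of point at $s_*$ costs at most $R\mu^2/\rho\le2R\mu L$. ∎

For the third lemma, fix $\varepsilon_1\in(0,1)$ and then $\delta\in(0,0.01)$ so small that
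$$\varepsilon_1+8\delta\le1,\qquad (1-\varepsilon_1)\Big(1-\frac{1+\varepsilon_1}{2(1-\delta)}\Big)>\delta.\tag{4.3}$$
Write $\mathcal A=\{z:\big||z|-1\big|\le\varepsilon_1\}$, $q=z\cdot e^{i\theta}$ and $p=-z\cdot ie^{i\theta}$. Then $p^2+q^2=|z|^2$, and the polar angle of $z$ has derivative $p/|z|^2$.

**Lemma 4.3.** Let $1-\delta\le R\le1$. Suppose an admissible path stays in $\mathcal A$, its polar angle tends to $+\infty$, and $q(0)\ge-\delta$. Then $p>0$ and $|O_+|\le\varepsilon_1+3\delta$ along the whole path.

**Proof.** We have
$$\tfrac12(|z|^2)'=q,\qquad p'=\kappa q,\qquad \tfrac12(|O_+|^2)'=(1-R\kappa)q .$$
From any $s$, move along the path in the direction of increasing $|z|$ to the first point $\bar s$ with $|q|\le\delta$. This point exists going forward because $|z|$ is bounded, and going backward because $q(0)\ge-\delta$. The identities give
$$|O_+(s)|\le|O_+(\bar s)|,\qquad |p(s)-p(\bar s)|\le|z(\bar s)|^2/(2R).$$
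Since $|p(\bar s)|\ge|z(\bar s)|-\delta$, condition (4.3) gives $p(s)\neq0$. So $p$ has constant sign, and the winding makes it positive. Finally, at $\bar s$ we have $|O_+|\le|q|+|R-p|\le\varepsilon_1+3\delta$. ∎

### 4.2 A lower bound for all interfaces

**Theorem 4.4.** For every $\eta\in(0,1)$ there is $\lambda_0>0$ with the following property. Let $\rho R^2\ge1/\lambda_0$ and $\hat\rho\hat R^2\ge1/\lambda_0$, where $\hat\rho=\infty$ is allowed. If
$$r_*(R,\rho)>r_*(\hat R,\hat\rho),$$
then $\varepsilon_{\hat\rho}\ge(1-\eta)\hat R$, whatever the value of $v_{\max}$.

The abstract car will drive a slalom. It places the centre of each new turn directly ahead of the concrete car's current centre. By (4.2), the concrete centres are slightly farther apart than the abstract ones. We show that the excess accumulates and cannot be recovered.

**Proof.** Scale so that $r_*(\hat R,\hat\rho)=1$, and suppose that a relation of precision $1-\eta$ exists. If $R>1$, replace $(R,\rho)$ by $(1,\max\{\rho,1/\lambda_0\})$. This only enlarges the set of admissible paths, and $r_*>1$ still holds by (4.1). So we may assume $R\le1<r_*$.

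Fix $\varepsilon\in(1-\eta,1)$, put $\varepsilon_1=1-(1-\varepsilon)/5$, and choose $\delta$ as in (4.3). Below, $o(1)$ tends to zero with $\lambda_0$, uniformly over all paths. Thus $R,\hat R,r_*=1+o(1)$ and $L=o(1)$.

*Step 1: the marker.* A *position* consists of a concrete state, an oriented unit circle, and a marker $w$ on that circle with $|z-w|\le\varepsilon$. There is a nonempty set $\mathcal P$ of positions with the following property.

> **(P)** From every position in $\mathcal P$ there is a continuous motion within $\mathcal P$, admissible for the concrete car, in which the marker winds around its circle forever. Whenever the marker has advanced by at least $\delta$, one may replace the circle by the other unit circle tangent to it at $w$, with the opposite orientation. The result is again in $\mathcal P$.

For $\hat\rho=\infty$, take $w=\hat z$ and use the related pairs with the inputs $\pm1$.

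For finite $\hat\rho$, regard $\hat u$ as the curvature of the abstract car. Use the related triples in which this car is at lock or is reversing its steering at full rate. At left lock, take the unit circle about $\hat B_+$, and let $w$ be the midpoint of $\hat B_+$ and $\hat F_-$. Right lock is symmetric.

During a reversal, $\hat F_-$ stays fixed and is the centre of the new circle. Slide the marker along that circle to its place at the end of the reversal. By Lemma 4.1(a), the slide has length $o(1)$ and $|w-\hat z|=o(1)$ throughout. Completeness of the relation now gives (P).

*Step 2: stages.* A *stage* consists of a position in $\mathcal P$, an admissible path on $[0,s_0]$ ending at its concrete state, and isometric coordinates, possibly reflected. We allow $s_0=0$. In these coordinates the circle is the counterclockwise unit circle about $0$, and:

- **(S1)** $q(0)\ge-\delta$, $|\theta(0)|\le20^\circ$, and $\arg z(0)\in[-\pi/2-\delta,0)$.
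- **(S2)** $w=e^{i\psi_0}$ with $\psi_0\in(-\pi,-\delta]$.
- **(S3)** The path lies in $\mathcal A$ and in the half-plane $z\cdot w>0$. Its points of polar angle at least $-\pi/6-\delta$ are within $\varepsilon$ of $w$.

The *gap* of the stage is $G=|F_+(0)-2|$.

Extend the path by the motion in (P). Lemma 4.3 then gives
$$p>0,\qquad |O_+|\le\varepsilon_1+3\delta.\tag{4.4}$$
In particular $|F_+(0)|<1$, so **every stage has $G>1$**.

We shall construct a stage with $G<2r_*$. We then show that any such stage yields another with gap at most $G-2(r_*-1)$. Iteration contradicts $G>1$.

*Step 3: the first stage.* Follow a motion in (P), in coordinates that make it counterclockwise about $0$. The function $W=|z|^2/2$ is bounded and satisfies $W'=q$ and $W''=1-\kappa p$. Maximize $W(s)-\nu_1(s-\bar s)^2$, with $\nu_1$ small and $\bar s$ large. The maximum is interior, and the first- and second-order conditions give a point with
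$$|q|\le\nu,\qquad |p|\ge R-\nu,$$
for any prescribed $\nu>0$. Lemma 4.3 gives $p>0$ there.

Take this position with $s_0=0$, and rotate so that $\theta=20^\circ$. Then $\arg z=-70^\circ+O(\nu)$. The inequality $|z-w|<1$ gives $\cos(\psi_0-\arg z)>|z|/2$, so $|\psi_0+70^\circ|\le65^\circ$. Conditions (S1)–(S3) follow.

Moreover, $O_+=\xi e^{-7\pi i/18}+O(\nu)$ for some $\xi\in[0,1]$. Since $4\cos70^\circ>1$, we get $|O_+-2|\le2+O(\nu)$. Steering left at full rate moves $O_+$ to $F_+$ in directions that make an acute angle with $2-O_+$. Hence $G\le2+O(\nu)<2r_*$ for small $\nu$.

*Step 4: the next centre is passed on the right.* Take a stage with $G<2r_*$. Let the marker advance until it first reaches the point $1$, at concrete arc length $s_1$. Switch to the circle about $c=2$, and let the marker wind around it forever. We study the resulting concrete path.

On $[0,s_1]$ the bounds (4.4) hold, so the polar angle $\varphi$ of $z$ increases. It stays within $\pi/2$ of the marker's angle, which is at most $0$ (on $[0,s_0]$ we use $\psi_0$). Therefore
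$$-\pi/2-\delta\le\varphi<\pi/2,\qquad \operatorname{Re}z\ge-2\delta\quad\text{on }[0,s_1].\tag{4.5}$$

Write $B=B_+$ and $F=F_-$, and define bounded functions $\alpha,\gamma$ by
$$c=B+\alpha T+\gamma m .$$
By Lemma 4.1(a), $z=B+m+o(1)$. We claim that
$$|\alpha|\le\delta/2\quad\Longrightarrow\quad\gamma>0.\tag{4.6}$$

Suppose first that $s\ge s_1$. Then $(z-c)\cdot e^{i\theta}=-\alpha+o(1)\ge-\delta$. The mirror image of Lemma 4.3, applied from $s$ onward, places $c$ to the right of the car. So $\gamma\ge1-o(1)$.

Now let $s\le s_1$, and suppose $\gamma\le0$. By (4.4), $|B|\le\mu:=\varepsilon_1+4\delta<1$. The unit vector $n=(c-B)/|c-B|$ then satisfies $|m+n|\le\delta$, $\operatorname{Re}n>0$ and $|\operatorname{Im}n|\le|\operatorname{Im}B|$. Hence
$$\operatorname{Re}(B-n)\le\sqrt{\mu^2-(\operatorname{Im}B)^2}-\sqrt{1-(\operatorname{Im}B)^2}\le\mu-1 .$$
This gives $\operatorname{Re}z\le\varepsilon_1-1+5\delta+o(1)<-2\delta$, contradicting (4.5). So (4.6) holds.

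*Step 5: the excess accumulates.* Since $|F_+(0)|<1$, the direction of $c-F_+(0)$ is within $30^\circ$ of the real axis. By (S1) and Lemma 4.2,
$$|B(8L)-c|\le G,\qquad \alpha(8L)>0 .$$
Let $s_2$ be the first zero of $\alpha$ after $8L$. Let $s_3$ be the first point after $8L$ with $\gamma=2r_*$. For the moment either may be infinite.

Between $8L$ and $s_2$,
$$\tfrac12(|B-c|^2)'=-\alpha\,B'\cdot T-\gamma\,B'\cdot m\le0 .$$
For $\gamma\ge0$ this follows from Lemma 4.1(b,c). For $\gamma<0$, (4.6) gives $\alpha>\delta/2$, while Lemma 4.1(b) gives $B'\cdot m=o(1)\,B'\cdot T$. Thus $|B-c|\le G<2r_*$ on this interval, so $s_2\le s_3$. By (4.2),
$$|F-c|\ge2r_*-G>0\tag{4.7}$$
there.

Between $s_2$ and $s_3$ we have $\alpha\le0$. Indeed, whenever $0\le\alpha\le\delta/2$, (4.6) gives $0<\gamma\le2r_*$, and then
$$\alpha'=-\Big[\Big(1-\frac{\gamma}{2r_*}\Big)B'+\frac{\gamma}{2r_*}F'\Big]\cdot T\le0 .$$
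Write $F'=f_1T+f_2m$. Lemma 4.1 gives $0\le f_2\le f_1$. Since $F-c=-\alpha T+(2r_*-\gamma)m$,
$$\tfrac12(|F-c|^2)'=-\alpha f_1+(2r_*-\gamma)f_2,$$
$$|F-c|^2\,\big(\arg(F-c)\big)'=\alpha f_2+(2r_*-\gamma)f_1 .$$
The first identity shows that (4.7) persists up to $s_3$.

Next we show that $s_3$ is finite. By the two identities, $\arg(F-c)$ is nondecreasing before $s_2$, and $\arg(F-c)+\log|F-c|$ is nondecreasing between $s_2$ and $s_3$. If $s_3=\infty$, then $\arg(F-c)$ is bounded below. As $(F-c)\cdot m>0$, the heading is bounded below too.

However, the path winds clockwise around $c$ forever. It has a point beyond $s_1$ with $(z-c)\cdot e^{i\theta}\ge-\delta$, because $|z-c|$ cannot decrease at a fixed rate indefinitely. By Lemma 4.3, $c$ remains on its right from there on. So the heading tends to $-\infty$, a contradiction.

At $s_3$ we therefore have
$$F=c+dT,\qquad d\ge2r_*-G.\tag{4.8}$$

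*Step 6: the next stage.* Take reflected coordinates with origin $c$ and positive real axis along $T(s_3)$. In them the state at $s_3$ satisfies
$$F_+=d,\qquad \theta=o(1),\qquad z=d-i+o(1).$$
So (S1) holds with $s_3$ as the starting point.

If $s_3\ge s_1$, use the position at $s_3$ and a path of length zero. Then (S3) is immediate, and $\operatorname{Im}w\le-(1-\varepsilon)+o(1)$ gives (S2).

If $s_3<s_1$, use the position just after the switch and the path on $[s_3,s_1]$. In the new coordinates the old centre is $2w$, and the point that was $O_+(s_3)$ is $d-2i+o(1)$. By (4.4) and (4.3), $\operatorname{Im}(2w)\le-1-2\delta$. So the new marker angle lies in $(-\pi,-\pi/6-\delta]$, which gives (S2).

We verify (S3) in the old coordinates. At $s_2$ we have $0<\gamma<2r_*$, so $|z-2|\le1+o(1)$ and $\varphi\ge-\pi/6-\delta$. Since $\varphi$ increases, the old (S3) and (P) apply to every point of the path on $[s_3,s_1]$. Each such point is within $\varepsilon$ of some $e^{i\psi}$ with $\psi\le0$ and $|\varphi-\psi|<\pi/2$. This has three consequences.

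- We have $\big||z|-1\big|\le\varepsilon$. This gives the half-plane condition and $|z-2|\ge1-\varepsilon$.
- If $\varphi\ge0$, then $|z-1|\le|z-e^{i\psi}|\le\varepsilon$. This covers all points whose new polar angle is at least that of the new marker.
- If $\varphi<0$, then $\cos\varphi\ge0.7$. Hence $|z-2|^2\le|z|^2+4-2.8|z|\le4-0.8(1-\varepsilon)$, and so $|z-2|\le1+\varepsilon_1$.

Thus (S3) holds.

In both cases we have a stage, and Step 2 gives $d<1$. By (4.8), its gap is
$$2-d\le G-2(r_*-1).$$
This completes the proof. ∎

### 4.3 Control refinement and the threshold

**Theorem 4.5.** Let $\hat R=1$.

(a) Let $\tau\in(0,1]$ and $k=\sin\tau/\tau$. If $v_{\max}\ge1$,
$$R\le k\qquad\text{and}\qquad\rho\ge\frac{1+3\tau^2/2}{\tau k^3},$$
then $\varepsilon_\infty\le\tau$.

(b) For all $R$ and $\rho$, $\limsup_{v_{\max}\to\infty}\varepsilon_\infty\le R$.

**Proof.** (a) Set $\hat u=0$ for negative times, and let $z$ be the moving average of $\hat z$. This rule is causal and gives $|z-\hat z|\le\tau$. It remains to check that $z$ is admissible.

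Fix $t$, and rotate so that $\hat\theta$ takes opposite values $\mp\beta$ at the two ends of the averaging window. Then $|\beta|\le\tau$, and $\hat\theta$ vanishes somewhere in the window. After identifying the two ends, $|\hat\theta|$ is 1-Lipschitz on a circle of length $2\tau$. It is therefore at most the distance to that zero. Consequently
$$\operatorname{Re}\dot z\ge k,\qquad |\operatorname{Im}\dot z|\le\tau/2,\qquad \ddot z=\frac{i\sin\beta}{\tau},\qquad |\dddot z|\le\frac1\tau .$$
Thus $k\le v\le1$ and $|\kappa|\le|\ddot z|/v^2\le1/k$. Differentiating $\kappa=(i\dot z)\cdot\ddot z/v^3$ gives, almost everywhere,
$$|\sigma|\le\frac{|\dddot z|}{v^3}+\frac{3|\kappa|\,|\dot z\cdot\ddot z|}{v^3}\le\frac{1+3\tau^2/2}{\tau k^3}.$$

(b) Add $re^{i\omega t}$ to the moving average, with $r>R$. The first three derivatives of the average are bounded independently of $\omega$. In the time variable $\omega t$, the path is therefore a circle plus a perturbation whose first three derivatives are $O(1/\omega)$. Hence $\kappa=1/r+O(1/\omega)$ and $\sigma=O(1/\omega)$.

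The path is admissible for large $\omega$ and $v_{\max}$, and its error is at most $r+\tau$. Let $r\downarrow R$ and $\tau\downarrow0$. ∎

The first corollary answers the Problem for the Dubins car.

**Corollary 4.6.** Let $R=\hat R$ and $v_{\max}\ge1$.

1. For $\hat\rho\le\rho$, $\varepsilon_{\hat\rho}=0$.
2. For every finite $\rho$, $\varepsilon_\infty\ge R$. Moreover, $\varepsilon_\infty\to R$ as $v_{\max}\to\infty$.
3. Given $\eta\in(0,1)$, if $\rho R^2$ is large enough, then $\varepsilon_{\hat\rho}\ge(1-\eta)R$ for every $\hat\rho>\rho$.

**Proof.** The relation $(z,\theta,\kappa)=(\hat z,\hat\theta,\hat u)$, with $v=1$ and $\sigma=\dot{\hat u}$, proves the first claim.

Increasing $\rho$ cannot increase $\varepsilon_\infty$. So in the second claim we may take $\rho$ as large as Theorem 4.4 requires for any given $\eta$, and use $r_*(R,\rho)>R$. The limit follows from Theorem 4.5(b) after scaling.

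The third claim follows from Theorem 4.4 and the strict monotonicity of $r_*/R$ in small $\lambda$. ∎

**Corollary 4.7.** Let $\hat R=1$ and $v_{\max}\ge1$. There is an absolute constant $C$ such that, for every $\eta\in(0,1)$ and all sufficiently large $\rho$,
$$R\le1-\frac1{6\rho^2}-\frac C{\rho^4}\quad\Longrightarrow\quad\varepsilon_\infty\le\frac1\rho+\frac3{\rho^3},$$
$$R\ge1-\frac1{6\rho^2}+\frac C{\rho^4}\quad\Longrightarrow\quad\varepsilon_\infty\ge1-\eta .$$

**Proof.** Take $\tau=1/\rho+3/\rho^3$ in Theorem 4.5(a). For large $\rho$,
$$(1+3\tau^2/2)/k^3=1+2\tau^2+O(\tau^4)\le\rho\tau,\qquad k=1-\frac1{6\rho^2}+O(\rho^{-4}).$$
This proves the first implication. In the second case, (4.1) gives $r_*>1$ when $C$ is large enough, and Theorem 4.4 applies. ∎

**Remark 4.8.** The interface in Theorem 4.5(b) simply circles around the abstract car. Corollary 4.6 thus says that, for equal radii and unrestricted abstract inputs, no causal interface has a better worst-case error than fast circling. The lower bounds use forward motion, an infinite horizon and the absence of preview. We make no claim when these assumptions are dropped.

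## 5. Case study

Consider a planner that uses a Dubins car with $\hat R=5$ m. The concrete car has $\rho=0.81\ \mathrm{m}^{-2}$, so it reaches full lock after about $0.25$ m, and its top speed is at least that of the planner.

If $R=5$ m, Corollary 4.6 gives a gAAS relation of precision zero for all abstract inputs that respect the steering rate. For unrestricted inputs, no causal interface can guarantee an error below $5$ m. Faster steering does not change this.

Now let $R=4.9975$ m. In units of $\hat R$, we have $R=0.9995$ and $\rho=20.25$. For $\tau=0.05$, Theorem 4.5(a) requires only $R\le0.99958\ldots$ and $\rho\ge20.1001\ldots$. The moving-average interface therefore refines every abstract input with error at most $0.25$ m. A change of $2.5$ mm in the turning radius improves the best guarantee by a factor of at least twenty.

## 6. Conclusion

For the linear abstractions of Theorem 3.1, a gAAS relation with a large rate bound can be converted into a classical relation at small cost. For the Dubins car, the cost can be a full turning radius at every rate bound. For unrestricted inputs and fast steering, the continuous-curvature radius determines, up to fourth order, which Dubins abstractions can be refined accurately. Two questions remain open: whether the condition of Theorem 4.4 is also sharp for finite $\hat\rho$, and which other nonlinear abstractions have a gap that does not vanish.
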